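# Distributed Matching with Feedback: Tight Worst-Case Costs for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the matching lemmas used in distributed compression can be improved when the decoder may send feedback and all bits are counted. An encoder samples from $P^A$. A decoder that knows only $P^B$ must recover the sample with error at most $\epsilon$ wherever $P^A/P^B\le t$. The Poisson matching lemma does this with about $\log t+\log(1/\epsilon)$ bits, a cost that the ensemble rejection sampling scheme of Phan and Khisti (2025) approaches. For $t\ge4$ and small $\epsilon$, we find the optimal worst-case cost on large alphabets, up to an additive constant, for each number of feedback messages. One feedback message gives $\log t+3\log\log(1/\epsilon)$. With $r\ge1$ messages the cost is $\log t+2\log\log(1/\epsilon)+\log^{(r+1)}(1/\epsilon)$, where the last term is an iterated logarithm. Unlimited interaction removes that term and nothing more, even if the decoder only has to sample approximately from $P^A$. The protocols use standard rejection sampling. They also give a one-shot Wyner–Ziv bound with feedback whose residual error term is doubly exponentially small in the excess rate.

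## 1 Introduction

Distributed matching is the task of getting two parties with different target distributions to select the same sample from shared randomness. The encoder (party $A$) selects $Y_A\sim P^A$. The decoder (party $B$) holds a distribution $P^B$, typically a posterior computed from side information, and tries to find $Y_A$. This is the central step when channel simulation is applied to Wyner–Ziv compression.

The standard tool is the Poisson matching lemma (PML) [2]. If the encoder sends a hash with $\mathcal V$ values, the mismatch probability at a point with $P^A(y)\le tP^B(y)$ is at most $t/(\mathcal V+t)$. Importance sampling [3] and ensemble rejection sampling (ERS) [1] approach this bound with finite batches of proposals. In all three bounds, an extra bit at best halves the error.

Both [1] and [3] therefore add a three-message correction scheme. The encoder sends a hash, the decoder replies, and the encoder confirms or corrects. This removes all mismatches, but the reply is left out of the reported rate. With the reply included, the scheme exchanges at least $\log N$ bits for a batch of $N$ proposals. That is what sending the index would cost without side information.

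This work counts the bits in both directions and finds the optimal cost. Our contributions are as follows.

1. We give protocols based on standard rejection sampling (RS) with the feedback costs in the table below. The decoder needs no upper bound on its own density ratio.
2. We prove matching lower bounds for all samplers and all forms of shared randomness. Every additional feedback message thus saves an unbounded number of bits as $\epsilon\to0$.
3. We show that the last row remains optimal when the decoder's output only has to be within total variation $\epsilon$ of $P^A$.

| Feedback messages | Optimal total cost, for $t\ge4$ and small $\epsilon$ |
|---|---|
| $0$ | $\log t+\log(1/\epsilon)+O(1)$ |
| $1$ | $\log t+3\log\log(1/\epsilon)+O(1)$ |
| fixed $r\ge1$ | $\log t+2\log\log(1/\epsilon)+\log^{(r+1)}(1/\epsilon)+O_r(1)$ |
| unlimited | $\log t+2\log\log(1/\epsilon)+O(1)$ |

Cost means the maximum number of bits exchanged. The lower bounds concern protocols that work for all targets on a sufficiently large alphabet, as the PML does. They are not converses for an individual source. Throughout, $\log$ has base 2 and $\log^{(j)}$ is its $j$-fold iterate.

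## 2 Related Work

*Distributed Matching.* The matching lemmas of [1–3] use one-way communication. Bavarian et al. [4] prove optimality of correlated sampling without communication, using random sets as hard inputs, as we do. Braverman and Juba [5] give one-way lower bounds for compression with uncertain priors.

*Interactive Compression.* The closest sampling result is that of Braverman and Rao [6], whose decoder collects candidates by enlarging its acceptance region. We borrow this step. Their protocol, its refinement by Kozachinskiy [7], and the protocol of Tyagi, Viswanath and Watanabe [8] adapt their length to the input and pay a term of order $\log(1/\epsilon)$. Kozachinskiy shows that such an excess over the conditional entropy can be necessary in expectation. We fix the length and require reliability below a ratio threshold, and the dependence on $\epsilon$ becomes exponentially smaller.

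*Hashing and Lower Bounds.* Letting the receiver choose a hash function that separates its candidates is due to Orlitsky [9]. Two-level hashing appears in Fredman, Komlós and Szemerédi [10] and in the four-message protocol of Naor, Orlitsky and Shor [11]. Our protocols iterate these ideas, and our main contribution is the converse. It uses Harris's inequality [12] and a weighted form of the length–width argument of Moore and Shannon [13], applied to protocol trees in the spirit of Karchmer and Wigderson [14].

## 3 Problem Setup

### 3.1 Distributed Matching With Feedback

The parties hold distributions $P^A$ and $P^B$ on an alphabet $\mathcal Y$ and share randomness $W$ independent of both. Private coins can be included in $W$. A protocol has three stages.

1. The encoder selects $Y_A\sim P^A$ as a function of $(P^A,W)$.
2. The parties alternate prefix-free messages, possibly empty, with the encoder first and last. The decoder's messages are the *feedback messages*.
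3. The decoder outputs $Y_B$, a function of $P^B$, $W$ and the transcript.

The *cost* $R$ is the maximum total number of bits. For fixed $W$, the protocol is a tree with at most $2^R$ leaves, and the input pairs reaching any node form a product set.

**Definition 3.1.** A protocol is *$(t,\epsilon)$-matching* if, for all $P^A$ and $P^B$,
$$\Pr(Y_B\ne y\mid Y_A=y)\le\epsilon\qquad\text{whenever }0<P^A(y)\le tP^B(y).$$
Let $R_r(t,\epsilon)$ be the least cost that suffices on every finite alphabet with at most $r$ feedback messages. We write $R_\infty$ when their number is unrestricted.

### 3.2 List Identification

In this auxiliary problem the encoder holds an element $z$ of a finite set, and the decoder holds a list of at most $k$ elements that contains $z$. A *$(k,s)$-protocol* uses shared randomness to identify $z$, with error at most $e^{-s}$ on every such input.

Define
$$G_1(x)=x,\qquad G_{j+1}(x)=G_j(\ln(1+x)).$$
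Each $G_j$ is increasing and concave, with $G_j(0)=0$ and $G_{j+1}(x)\le G_j(x)\le x$. In particular, $G_j$ is subadditive and $G_j(x)/x$ is nonincreasing.

## 4 Rejection Sampling with Feedback

### 4.1 Coding Scheme

**Sample Selection.** Let $Q$ be a proposal distribution, and let $\lambda_A,\lambda_B$ be the densities of $P^A,P^B$ with respect to $Q$. Assume $\lambda_A\le\omega$ for a known $\omega\ge2$. On a finite alphabet, a uniform $Q$ always permits this. The shared randomness contains i.i.d. pairs $(Y_i,U_i)\sim Q\times\mathcal U(0,1)$. The encoder takes the first index $K$ with $\omega U_K\le\lambda_A(Y_K)$ and sets $Y_A=Y_K$.

**Candidate List.** For a parameter $s$, the decoder collects
$$D=\{i\le\lceil\omega s\rceil:\ \omega U_i\le t\lambda_B(Y_i)\}.$$
If $\lambda_A(Y_A)\le t\lambda_B(Y_A)$, then with high probability $D$ contains $K$ and has $O(ts)$ elements.

**Identification.** With one feedback message, the parties proceed as follows.

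1. The encoder sends a hash of $K$ with $O(t)$ values, which leaves $O(s)$ candidates.
2. The decoder examines $O(s)$ shared hash functions, each with $O(s^2)$ values. It names one that is injective on these candidates.
3. The encoder sends the value of that function at $K$.

There are $O(ts^3)$ transcripts, and each step fails with probability exponentially small in $s$. With more feedback, the hash in the last two steps is replaced by a whole identification protocol.

**Proposition 4.1.** *Let $t\ge1$ and $s\ge3$. There are protocols with $Y_A\sim P^A$ and*
$$\Pr(Y_B\ne Y_A\mid Y_A=y)\le3e^{-s}\quad\text{for }P^A\text{-almost every }y\text{ with }\lambda_A(y)\le t\lambda_B(y),$$
*at each of the following costs:*

- *$\log t+3\log s+13$, with one feedback message of at most $\log s+2$ bits;*
- *$\log(ts^2G_r(s))+O_r(1)$, with $r\ge1$ feedback messages;*
- *$\log(ts^2)+O(1)$, with $O(\log^*s)$ feedback messages.*

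Proof: See Appendix A.

### 4.2 Lossy Compression with Side Information

Let the encoder observe $X$ and simulate $P_{Y'|X}$, whose density with respect to $Q$ is at most $\omega$. The decoder observes $X'$, where $X'-X-Y'$ is a Markov chain, and uses $P^B=P_{Y'|X'}$. Write $\iota=i(Y';X)-i(Y';X')$ for the difference of information densities.

**Corollary 4.2.** *For $18\le\gamma\le R$, one feedback message and at most $R$ bits in total achieve*
$$\Pr(Y_B\ne Y_A)\le\Pr(\iota>R-\gamma)+3\exp\!\left(-2^{(\gamma-13)/3}\right).$$

Proof: We have $2^\iota=\lambda_A(Y_A)/\lambda_B(Y_A)$. Condition on $(X,X')$ and apply Proposition 4.1 with $t=2^{R-\gamma}$ and $s=2^{(\gamma-13)/3}$. ∎

**Remark 4.3.** In the large-batch limit, the same splitting of [1, Proposition 5.6] leaves the residual term $2^{-\gamma}$. On blocks of length $m$, making that term $e^{-m}$ takes an excess of order $m$ bits, while Corollary 4.2 needs $3\log m+O(1)$. We have not optimized the constant 13. As it stands, the saving over the PML begins near $\epsilon=2^{-26}$.

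## 5 Optimal Communication Cost

### 5.1 Unlimited Feedback

Our first converse drops stage 1 of the protocol. The parties may decide together which sample to produce.

**Proposition 5.1.** *Let $t\ge4$, let $\epsilon$ be below an absolute constant, and let the alphabet be sufficiently large in terms of $t$ and $\epsilon$. Suppose that, whenever $P^A$ and $P^B$ are uniform on sets $S\subseteq T$ with $|T|\le t|S|$, a protocol outputs $Y_B\in S$ with probability at least $1-\epsilon$. Then*
$$R\ge\log t+2\log\log(1/\epsilon)-O(1).$$

Proof: See Appendix C.

**Remark 5.2.** This covers every protocol whose output is within total variation $\epsilon$ of $P^A$ whenever $P^A\le tP^B$. If the encoder knew $P^B$, it could run RS on $\lceil t\ln(1/\epsilon)\rceil$ shared draws from $P^B$, at cost $\log t+\log\log(1/\epsilon)+O(1)$. The second $\log\log(1/\epsilon)$ is the price of not knowing the decoder's distribution.

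### 5.2 Limited Feedback

The next statement is our main result.

**Theorem 5.3.** *For each $r\in\{0,1,2,\dots,\infty\}$ there is $\epsilon_r>0$ such that, for all $t\ge4$ and $0<\epsilon\le\epsilon_r$,*
$$
R_r(t,\epsilon)=\log t+O_r(1)+
\begin{cases}
\log(1/\epsilon), & r=0,\\
2\log\log(1/\epsilon)+\log^{(r+1)}(1/\epsilon), & 1\le r<\infty,\\
2\log\log(1/\epsilon), & r=\infty.
\end{cases}
$$
*The term $O_r(1)$ is bounded in absolute value by a constant depending only on $r$. The last cost is attained with $O(\log^*(1/\epsilon))$ feedback messages.*

Proof: See Appendices D and E.

**Remark 5.4.** For a large excess $\gamma=R-\log t$, the smallest guaranteed mismatch probability is $\Theta(2^{-\gamma})$ without feedback. It is $\exp(-\Theta(2^{\gamma/3}))$ with the three-message pattern of [1, 3], and $\exp(-\Theta(2^{\gamma/2}))$ with unlimited feedback.

## 6 Conclusion

Without feedback, no sampler improves the worst-case cost of the PML by more than a constant number of bits. One short feedback message reduces the dependence on $1/\epsilon$ from logarithmic to doubly logarithmic, and standard RS is then optimal up to a constant. We leave open the best additive constants. We also leave open whether the bounds for finite $r\ge1$ persist in the weaker setting of Proposition 5.1.

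## Appendix A: Proof of Proposition 4.1

If $Z$ is Poisson or a sum of independent indicators, and $\mathbb EZ\le\mu$, then
$$\Pr(Z\ge4\mu)\le e^{(e-1)\mu-4\mu}\le e^{-2\mu}.\tag{1}$$
All hashes below are independent, uniformly random functions. All messages have fixed lengths, and after a failure the parties continue arbitrarily. The *size* of a protocol of cost $R$ is $2^R$.

### A.1 Two Operations

**Bucketing.** Let $k\ge s\ge3$. The encoder sends $\lceil\log(k/s)\rceil$ hash bits, and the decoder discards the inconsistent candidates. By (1), at most $5s$ remain, except with probability $e^{-2s}$. Following this with a $(5s,2s)$-protocol gives a $(k,s)$-protocol, since $2e^{-2s}\le e^{-s}$.

**Seed Selection.** Take a protocol with error at most $e^{-\sigma}/k$ on lists of size $k$. By a union bound, its random seed works for every element of a given list, except with probability $e^{-\sigma}$. The decoder can test this by simulating both parties. It names a good seed among $u$ independent ones, and the parties run the protocol with that seed. The result is a $(k,u\sigma)$-protocol with one more feedback message, of $\lceil\log u\rceil$ bits.

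### A.2 Cost of List Identification

Fix $k\ge s\ge3$. Each construction begins with bucketing.

**One feedback message.** A hash with at least $34s^2$ values fails to be injective on $5s$ elements with probability at most $25/68<1/e$. The decoder selects among $2^{\lceil\log2s\rceil}$ such hashes, which all fail with probability at most $e^{-2s}$. The total cost is at most
$$\log(68ks^2)+3.\tag{2}$$

**$r$ feedback messages.** We show by induction that size $O_r(ksG_r(s))$ suffices. The case $r=1$ is (2). For $r\ge2$, put $\sigma=\ln(5s)$, so that $\sigma\le s$ and $\sigma\le2\ln(1+s)$. Apply seed selection with $u=\lceil2s/\sigma\rceil$ to a $(5s,2\sigma)$-protocol with $r-1$ feedback messages. This gives a $(5s,2s)$-protocol, and the total size is
$$O(k/s)\cdot O(s/\sigma)\cdot O_r\big(s\sigma G_{r-1}(2\sigma)\big)=O_r(ksG_r(s)).$$

**Unlimited feedback.** We show that size $O(ks)$ suffices. To avoid losing a constant factor in every round, we use a sharper extension step.

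Suppose we have a $(\kappa,\tau)$-protocol of size $V$, where $\tau^3\le\kappa\le8\tau^3$ and $\tau$ exceeds a large absolute constant. Let $v\le2^{\sqrt\tau}$ and $u$ be powers of two, and put
$$\kappa'=v\kappa(1-3/\tau),\qquad\tau'=u(\tau-2\sqrt\tau).\tag{3}$$
On a list of size $\kappa'$, first send a hash with $v$ values and then run the given protocol. The number of false candidates left by the hash has mean at most $\kappa(1-3/\tau)$. To exceed $\kappa-1$, it must exceed this value by at least $2\kappa/\tau$. Bernstein's inequality bounds that probability by $e^{-2\kappa/\tau^2}\le e^{-\tau}$.

The error is thus at most $2e^{-\tau}$. Since $2\kappa'\le e^{2\sqrt\tau}$, seed selection gives a $(\kappa',\tau')$-protocol of size $uvV$.

Start from (2) with a large constant $\tau_0$ and $\kappa_0=\tau_0^3$. Iterate (3) with the largest allowed $v$ and the largest $u$ satisfying $\tau'^3\le\kappa'$. This preserves $\tau^3\le\kappa\le8\tau^3$ and gives $\tau_{j+1}\ge2^{\sqrt{\tau_j}/3}\ge2\tau_j$. Step $j$ multiplies $V/(\kappa\tau)$ by
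$$(1-3/\tau_j)^{-1}(1-2/\sqrt{\tau_j})^{-1}.$$
The product of these factors converges, so $V_j=O(\kappa_j\tau_j)$ uniformly in $j$.

If $5s<\kappa_0$, then $s$ is bounded and (2) suffices. Otherwise choose $j$ with $\kappa_j\le5s<\kappa_{j+1}$, so that $j=O(\log^*s)$. Apply (3) to the $j$th protocol with the smallest $v$ and $u$ giving $\kappa'\ge5s$ and $\tau'\ge2s$. This $v$ is allowed because $5s<\kappa_{j+1}$. We have $v=O(s/\kappa_j)$ and $u=O(s/\tau_j)$, so the size is $O(s^2)$. Bucketing multiplies it by $O(k/s)$.

### A.3 From Identification to Matching

The index $K$ is geometric with mean $\omega$ and independent of $Y_A$. Hence $K>\lceil\omega s\rceil$ has conditional probability at most $e^{-s}$.

Condition on $Y_A=y$, where $\lambda_A(y)\le t\lambda_B(y)$, and on a value $K\le\lceil\omega s\rceil$. Then $K\in D$. The other pairs remain independent, and those before $K$ are conditioned only on rejection. Each enters $D$ with probability at most $(t/\omega)/(1-1/\omega)\le2t/\omega$.

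There are at most $\omega s$ such pairs. By (1), $|D|\le9ts$ except with probability $e^{-s}$. A $(9ts,s)$-protocol with fresh randomness adds at most $e^{-s}$ to the error. The three costs follow from Section A.2, using $\log612+3<13$. ∎

## Appendix B: Preliminaries for the Lower Bounds

**Harris's Inequality [12].** If $C_1,\dots,C_m$ are increasing events in a finite family of independent real random variables, then $\Pr(\bigcap_iC_i)\ge\prod_i\Pr(C_i)$.

**The Function $\psi$.** Let $\psi(x)=-\ln(1-e^{-x})$ for $x>0$. It is decreasing and is its own inverse. Since $\psi(x)=\ln(1+1/(e^x-1))$,
$$\psi(x)\le\ln(1+1/x)\le1/x,\qquad\psi(x)\le2/x^2.\tag{4}$$

**The Hard Inputs.** We identify a uniform target with its support. Let the alphabet be $[n]$, with $n$ sufficiently large, and put
$$M=2\lfloor\ln(1/\epsilon)/8\rfloor,\qquad k=tM/16.$$
Then $\epsilon\le e^{-4M}$, and we may assume that $M$ is large.

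Draw a uniform $M$-subset $L\subseteq[n]$. Independently, draw a multiset $D$ whose multiplicities are independent Poisson variables of mean $k/n$. Set
$$F=\operatorname{supp}(D)\setminus L,\qquad T=L\cup F.$$
The probability of a pair $(L,F)$ depends only on $|F|$.

Call a set *large* if it has at least $M/2$ elements. The decoder holds $T$, and the encoder holds a large set $S\subseteq L$. If $|F|\le4k$, then $|T|\le M+tM/4\le t|S|$, so the protocol's guarantee applies. By (1) and $t\ge4$,
$$\Pr(|F|>4k)\le e^{-M/2}.\tag{5}$$

## Appendix C: Proof of Proposition 5.1

Let $V=2^R$. We show that $V\ge tM^2/2048$. We may assume $V\le tM^2$, so $n$ is large compared with $VM$.

Call $(L,F)$ *wrong* if $|F|\le4k$ and, for some large $S\subseteq L$, the output on $(S,T)$ lies outside $S$. By a union bound and averaging, fix $W$ so that $\Pr(\text{wrong})\le2^M\epsilon$.

For a leaf $v$, let $\mathcal A_v$ be the family of encoder inputs consistent with it. For an $(M-1)$-set $L^\circ$, define
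$$\Gamma_v(L^\circ)=\{z\notin L^\circ:\ \text{some large }S\subseteq L^\circ+z\text{ lies in }\mathcal A_v\}.$$
Here $+$ and $-$ denote adding and removing an element.

**Proof Step 1: The output rarely has a substitute.** Call $(L,F)$ *spoiled* if one of the following holds:

- $|F|>4k$;
- $(L,F)$ is wrong;
- for some large $S\subseteq L$, the run on $(S,T)$ reaches a leaf $v$ and outputs $z\in L$ such that $F$ meets $\Gamma_v(L-z)$.

Suppose only the third condition holds. Choose $z'\in F\cap\Gamma_v(L-z)$ and a large $S'\subseteq L-z+z'$ in $\mathcal A_v$. By the product property, $(S',T)$ also reaches $v$, and its output is again $z\notin S'$. Therefore
$$(L',F')=(L-z+z',\ F-z'+z)$$
is wrong. It has the same probability as $(L,F)$.

Given $(L',F')$, the set $S'$ determines the output $z$, and $z'\in L'$ then determines $(L,F)$. Each wrong pair thus arises at most $M2^M$ times. With (5),
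$$\Pr(\text{spoiled})\le e^{-M/2}+(1+M2^M)2^M\epsilon\le2e^{-M/2}.\tag{6}$$

**Proof Step 2: Each leaf has average weight $O(1/t)$.** Call $v$ *live* for $L$ if $\mathcal A_v$ contains a large subset of $L$. For any $z\in L$, this is equivalent to $z\in\Gamma_v(L-z)$. Give a live leaf the weight
$$w_v(L)=\sum_{z\in L}\psi\Big(\frac kn\big(|\Gamma_v(L-z)|-1\big)\Big),$$
and give the other leaves weight zero.

Call $L$ *degenerate* if $\Gamma_v(L-z)=\{z\}$ for some $v$ and some $z\in L$. If $z$ is a uniform element of $L$, then given $L-z$ it is uniform among $n-M+1$ values. Hence $L$ is degenerate with probability at most $VM/(n-M+1)\le1/4$. The same conditioning and (4) give
$$\mathbb E\big[w_v(L);\ L\text{ nondegenerate}\big]\le M\max_{g\ge2}\frac{g}{n-M+1}\cdot\frac{n}{k(g-1)}\le\frac{4M}{k}=\frac{64}{t}.$$
By Markov's inequality and (6), we can fix a nondegenerate $L$ with
$$\sum_vw_v(L)\le\frac{256V}{t},\qquad\Pr(\text{spoiled}\mid L)\le8e^{-M/2}.\tag{7}$$

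**Proof Step 3: A length–width inequality.** Restrict the protocol to pairs consisting of a large $S\subseteq L$ and an unspoiled $F$. This is a product set. Delete the unreachable nodes, and let $\mathcal S_u\times\mathcal F_u$ be the nonempty set of inputs reaching a node $u$.

We construct, for each $u$:

- a set $H_u\subseteq L$ that meets every $S\in\mathcal S_u$;
- an increasing event $C_u$ for $F$, disjoint from $\mathcal F_u$, with $\Pr(C_u)\ge e^{-\eta_u}$.

These will satisfy
$$|H_u|\,\eta_u\le\sum_{\text{leaves }v\text{ below }u}w_v(L).\tag{8}$$
Probabilities here refer to the original product law of $F$ given $L$.

At a leaf $v$, fix any $F\in\mathcal F_v$. The resulting output belongs to every $S\in\mathcal S_v$, so it gives a singleton $H_v$. Let $C_v$ be the event that $F$ meets $\Gamma_v(L-z)$ for every $z\in L$. An element of $\mathcal F_v\cap C_v$ would be spoiled, so there is none. The leaf is live, and Harris's inequality gives $\Pr(C_v)\ge e^{-w_v(L)}$. Take $\eta_v=w_v(L)$.

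At an encoder node, the children partition $\mathcal S_u$ and share $\mathcal F_u$. Take the union of their sets $H_i$, and the event $C_i$ with the smallest $\eta_i$.

At a decoder node, the children share $\mathcal S_u$ and partition $\mathcal F_u$. Take the smallest set $H_i$, and the intersection of the events $C_i$. Harris's inequality allows $\eta_u=\sum_i\eta_i$.

In both cases $|H_u|\eta_u\le\sum_i|H_i|\eta_i$, which proves (8).

**Proof Step 4: The root.** At the root, $L\setminus H$ cannot be large, so $|H|>M/2$. The event $C$ contains only spoiled sets, so (7) gives $\eta\ge M/2-\ln8\ge M/4$. Now (7) and (8) yield $M^2/8\le256V/t$. ∎

## Appendix D: Lower Bound with Limited Feedback

### D.1 Identification Trees

An *identification tree* assigns a nonempty set $\Omega_u\subseteq[n]$ to each node. The children of an encoder node partition its set, and the children of a decoder node inherit its set.

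A leaf has *type* $0$. A node of type $h\ge1$ has children of type $h-1$, and belongs to the encoder if $h$ is odd and to the decoder if $h$ is even. A deterministic identification protocol with $r$ feedback messages gives a tree of type $2r+1$, where $\Omega_u$ is the set of encoder inputs consistent with $u$. Empty messages are nodes with one child.

For a multiset $D$, define the *deficit*
$$d_u=\begin{cases}(|D\cap\Omega_u|-1)_+&\text{at a leaf},\\ \sum_id_i&\text{at an encoder node},\\ \min_id_i&\text{at a decoder node},\end{cases}$$
where $i$ ranges over the children. It is nondecreasing in $D$ and depends only on $D\cap\Omega_u$.

A decoder holding $D$ is correct on at most one distinct element per leaf. Therefore, whatever its strategy,
$$d_{\rm root}\le\#\{\text{misidentified elements of }D\cap\Omega_{\rm root}\}+|D|-|\operatorname{supp}D|.\tag{9}$$

Let $D$ have i.i.d. Poisson multiplicities of any positive mean. For a node, let $V$ be its number of leaves and put
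$$\ell=\mathbb E|D\cap\Omega|,\qquad\alpha=-\ln\mathbb Ee^{-d},\qquad\beta=-\ln\Pr(d\ge1).$$
Since $1-e^{-\beta}\le\mathbb Ee^{-d}\le1-e^{-\beta}/2$,
$$\beta\le\psi(\alpha),\qquad\alpha\ge e^{-\beta}/2.\tag{10}$$
At an encoder node, independence gives $\alpha=\sum_i\alpha_i$. At a decoder node, Harris's inequality gives $\beta\le\sum_i\beta_i$.

**Proposition D.1.** *Put $G_0=G_1$. There are positive constants $a_j,b_j,s_j$ such that the following hold for all trees and all Poisson means.*

- *$(\mathrm A_j)$, for $j\ge0$: if a node has type $2j+1$, $s\ge s_j$ and $V\le a_j\ell sG_j(s)$, then $\alpha\ge\ell e^{-s}$.*
- *$(\mathrm B_j)$, for $j\ge1$: if a node has type $2j$, then $V\ge b_j\ell\beta G_j(\ell+\beta)$.*

### D.2 Proof of Proposition D.1

We prove $(\mathrm A_0),(\mathrm B_1),(\mathrm A_1),(\mathrm B_2),\dots$ in this order. We always take $s_j\ge1$ large enough that $s_jG_j(s_j)\ge1$.

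**Proof Step 1: One message.** For a leaf with $\ell\le4$, (10) gives $\alpha\ge e^{-4}\ell^2/4$. For a leaf with $\ell>4$, the bound $d\ge|D\cap\Omega|-1$ gives $\alpha\ge(1-1/e)\ell-1\ge\ell/4$. Thus every leaf has $\alpha\ge c\ell^2/(1+\ell)$, where $c=e^{-4}/4$.

By Cauchy–Schwarz, a node of type 1 satisfies
$$\alpha\ge\frac{c\ell^2}{V+\ell}.\tag{11}$$
If $V\le\ell s^2$, this is at least $c\ell/(1+s^2)$, which exceeds $\ell e^{-s}$ for large $s$. This proves $(\mathrm A_0)$ with $a_0=1$.

**Proof Step 2: A bound linear in $\beta$.** Assuming $(\mathrm A_{j-1})$, we show that nodes of types $2j-1$ and $2j$ satisfy
$$V\ge c_j\ell\beta G_j(\ell)\tag{12}$$
for some $c_j>0$. It suffices to treat type $2j-1$. Indeed, the children of a decoder node share $\ell$, their leaf counts add, and $\beta\le\sum_i\beta_i$.

For $j=1$, combine (4), (10) and (11). If $V\ge\ell$, then $\beta\le2V/(c\ell^2)$. If $V<\ell$, then $\beta\le8/(c\ell)^2\le8V/(c\ell)^2$. Both give (12).

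For $j\ge2$, write $G=G_{j-1}$. Let $s\ge s_{j-1}$ be the least number with $V\le a_{j-1}\ell sG(s)$, and put $x=\ell e^{-s}$. By $(\mathrm A_{j-1})$ and (10), $\beta\le\psi(x)$.

If $s=s_{j-1}$, then $\ell\beta G_j(\ell)\le\ell^2\psi(x)\le2e^{2s_{j-1}}$, and (12) follows from $V\ge1$. Otherwise $V=a_{j-1}\ell sG(s)$, and it suffices to show
$$\beta\,G(\ln(1+\ell))\le3sG(s).$$

- If $x\le1$, then $\beta\le\ln(1+e^s/\ell)\le s+1/\ell$ and $G(\ln(1+\ell))\le\min\{\ell,2G(s)\}$. The product is at most $2sG(s)+1$.
- If $x>1$, then $\beta\le1/x$ and $G(\ln(1+\ell))\le G(s+x)\le G(s)+x$. The product is at most $G(s)+1$.

This proves (12).

**Proof Step 3: Enlarging the list.** Take a node of type $2j$ and multiply the Poisson mean by $1+\theta$, where $\theta=\sqrt{\beta/(2\ell)}$. Denote the new parameters by $\ell'$ and $\beta'$.

On the node's set, the likelihood ratio of the new law has second moment $e^{\ell\theta^2}$ under the old law. Cauchy–Schwarz gives
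$$e^{-\beta'}\le e^{-\beta/2}e^{\ell\theta^2/2}=e^{-\beta/4}.$$
Also, $\ell'=\ell+\sqrt{\ell\beta/2}$ satisfies $\ell'^2\ge\ell(\ell+\beta)/2$ and $\ell'\le2(\ell+\beta)$. Since $G_j(x)/x$ is nonincreasing,
$$\ell'G_j(\ell')\ge\frac{\ell(\ell+\beta)}2\cdot\frac{G_j(2(\ell+\beta))}{2(\ell+\beta)}\ge\frac{\ell\,G_j(\ell+\beta)}4.$$
Applying (12) under the new law proves $(\mathrm B_j)$ with $b_j=c_j/16$.

**Proof Step 4: Adding an encoder message.** Put $a_j=\min\{1,a_{j-1},b_j\}/64$. Consider a node of type $2j+1$ with $V\le a_j\ell sG_j(s)$, where $s\ge4s_{j-1}$ is sufficiently large.

Call a child *light* if $V_i\le2a_j\ell_isG_j(s)$. The light children have $\sum_i\ell_i\ge\ell/2$. Since $\alpha$ is additive, it suffices to show that $\alpha_i\ge2\ell_ie^{-s}$ for each light child.

*Case 1: $\ell_i\le e^{s/2}$.* If $\beta_i>s/4$, then $(\mathrm B_j)$ gives $V_i\ge b_j\ell_isG_j(s)/16$, which contradicts lightness. Hence $\beta_i\le s/4$, and (10) gives
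$$\alpha_i\ge\tfrac12e^{-s/4}\ge2e^{-s/2}\ge2\ell_ie^{-s}.$$

*Case 2: $\ell_i>e^{s/2}$.* Each child $w$ of $i$ has type $2j-1$, has $\ell_w=\ell_i$, and satisfies
$$V_w\le V_i\le a_{j-1}\ell_i\,(s/4)\,G_{j-1}(s/4).$$
By $(\mathrm A_{j-1})$, $\alpha_w\ge\ell_ie^{-s/4}$. Since $e^{-d_i}\le\sum_we^{-d_w}$,
$$\alpha_i\ge\ell_ie^{-s/4}-\ln V_i.$$
The first term is at least $\sqrt{\ell_i}$. Also $V_i\le\ell_is^2\le4\ell_i\ln^2\ell_i$, so $\ln V_i\le\sqrt{\ell_i}/2$ for large $s$. Thus $\alpha_i\ge\ell_ie^{-s/4}/2\ge2\ell_ie^{-s}$.

This proves $(\mathrm A_j)$ and completes the induction. ∎

### D.3 From Matching to Identification

Take a $(t,\epsilon)$-matching protocol of cost $R$ with $r\ge1$ feedback messages, and use the inputs of Appendix B. Call $(W,L,D)$ *bad* if $|F|>4k$, or if $Y_B\ne Y_A$ on $(S,T)$ for some large $S\subseteq L$. By (5),
$$\Pr(\text{bad})\le e^{-M/2}+2^M\epsilon\le\delta,\qquad\text{where }\delta=2e^{-M/2}.$$

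Given $W$, call $z\in L$ *selectable* if the encoder selects it on some large $S\subseteq L$. Almost surely, more than half of the elements of $L$ are selectable. Otherwise the remaining elements would form a large set, from which the encoder must select one.

Generate $L$ as $L^\circ+z$, where $L^\circ$ is a uniform $(M-1)$-set and $z$ is uniform outside it. Let $\Omega$ be the set of $z\notin L^\circ$ that are selectable in $L^\circ+z$. Its density in $[n]\setminus L^\circ$ has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. By Markov's inequality, we can fix $(W,L^\circ)$ such that
$$|\Omega|\ge\frac{n-M+1}{4}\ge\frac n5,\qquad\Pr(\text{bad}\mid W,L^\circ)\le4\delta.$$

This defines a deterministic identification protocol. On input $z\in\Omega$, the encoder uses a fixed large subset of $L^\circ+z$ on which it selects $z$. On input $D$, the decoder uses $L^\circ\cup\operatorname{supp}D$. The tree has type $2r+1$, at most $2^R$ leaves, and $\ell=k|\Omega|/n\ge k/5$.

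For every nonnegative function $h$, Poisson multiplicities satisfy
$$\mathbb E\sum_{z\in D}h(z,D)=\frac kn\sum_{z\in[n]}\mathbb E\,h(z,D+z).$$
If $z\in\Omega$ is misidentified from $D+z$, then $(W,L^\circ+z,D)$ is bad. The expected number of misidentified elements is therefore at most $4k\delta$. The expected number of repetitions in $D$ is at most $k^2/(2n)$, which is at most $k\delta$ for large $n$. By Jensen's inequality and (9), the root satisfies
$$\alpha\le\mathbb Ed\le5k\delta\le25\delta\ell<\ell e^{-M/4}.$$
For $M\ge4s_r$, statement $(\mathrm A_r)$ with $s=M/4$ now gives
$$2^R>a_r\,\frac k5\,\frac M4\,G_r(M/4)\ge\frac{a_r}{1280}\,tM^2G_r(M).\tag{13}$$

## Appendix E: Proof of Theorem 5.3

**With Feedback.** The upper bounds follow from Proposition 4.1 with $s=\ln(3/\epsilon)$. The lower bound for finite $r\ge1$ is (13). Both $s$ and $M$ are of order $\log(1/\epsilon)$. For small $\epsilon$, both $\log G_r(s)$ and $\log G_r(M)$ therefore equal $\log^{(r+1)}(1/\epsilon)+O_r(1)$. The lower bound for $r=\infty$ follows from Proposition 5.1, whose hypothesis every $(t,\epsilon)$-matching protocol satisfies.

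**Without Feedback.** The conditional PML [2], with a uniform label in $[\mathcal V]$ attached to each proposal and sent to the decoder, gives
$$\Pr(Y_B\ne y\mid Y_A=y)\le1-\left(1+\frac{P^A(y)}{\mathcal VP^B(y)}\right)^{-1}.$$
Taking $\mathcal V\ge t/\epsilon$ proves the upper bound.

For the lower bound, put $m=\lfloor t\rfloor$ and $V=2^R$. Let $P^B$ be the empirical distribution of $m$ independent uniform elements of $[n]$. Let $P^A$ be the point mass at a uniformly chosen one of them.

Fix $W$. When the elements are distinct, at most one is recovered for each distinct message. By concavity, the expected number of distinct messages is at most $V(1-(1-1/V)^m)$. Averaging over $W$ and letting $n\to\infty$,
$$1-\epsilon\le\frac1m\sum_{i=0}^{m-1}(1-1/V)^i\le\frac12+\frac12e^{-(m-1)/(2V)}.$$
For $\epsilon\le1/4$, this gives $V\ge(m-1)/(8\epsilon)\ge t/(16\epsilon)$. ∎
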